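# Which small-gain gaps can be filled by a density? The case of additive inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feketa, Stein Shiromoto and Dashkovskiy derive almost input-to-state stability (ISS) of a feedback loop from a small-gain condition on several intervals and a density propagation inequality in the gaps between them. We determine when the required densities exist. We consider $\mathcal C^2$ systems with additive inputs whose divergence is nonzero almost everywhere, and assume the small-gain condition near zero and near infinity. The densities then exist if and only if the almost ISS estimate stays valid when part of each input is a function of the other subsystem's state. The best gain in this estimate is the radius of the set of volume-contracting periodic solutions. If both subsystems have dimension at least two, a gap without a density acquires an attracting periodic orbit, at zero input, under a change of the coupling of arbitrarily small amplitude.

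## 1. Introduction

A feedback connection of two ISS systems is ISS when the gains satisfy $\gamma_{12}\circ\gamma_{21}(s)<s$ for all $s>0$ [2]. If this holds only on some intervals, solutions may be trapped in the shells of the state space that correspond to the gaps between them. Extending [3], the paper [1] excludes such traps by assuming in each gap the density propagation inequality of Rantzer and Angeli [5, 6]. Networks are treated in [4].

This assumption is not necessary for almost ISS. A saddle with negative divergence admits no positive differentiable density, yet it is compatible with almost ISS by a theorem of Angeli and Praly [7]. We therefore ask: *which property of the interconnection is expressed by the possibility of filling its gaps?*

The answer comes from the feedback structure. A change of the coupling by terms $k_1(x_2)$ and $k_2(x_1)$ leaves the divergence unchanged, so a density treats these terms as inputs. Almost ISS gives no such guarantee, because its exceptional null set depends on the input. We prove that this is the whole difference, for additive inputs, divergence nonzero almost everywhere, and gaps bounded away from zero and infinity (Theorem 3.3). We also find the optimal gain (Corollary 3.1). For small inputs we obtain a gain bound that is independent of the overlap of the small-gain and density regions, whose influence was left open in [1].

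Earlier converse results [8, 9, 10] concern a single, possibly time-varying, vector field. They do not provide one positive differentiable density for all small inputs. A strict sign of a weighted divergence can be tested on invariant measures, but the limiting value need not be attained by a density; see [11, Section 2]. The condition of [1] allows equality on a null set, and our equivalence includes this borderline case.

We use several known ideas. The volume argument is that of [5, 6]. The density is built from a storage function in the sense of Willems [12] by Lasry–Lions regularization [13], as Bernard did for Hamilton–Jacobi subsolutions [14]. Stabilization of a negative trace by oscillating coefficients goes back to Meerkov [15]. Creating sinks by changing derivatives along an orbit goes back to [16, 17]. Here, however, the perturbations must have the time-invariant form $(k_1(x_2),k_2(x_1))$, so they cannot be localized in the state space.

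## 2. Preliminaries and notation

Let $n=n_1+n_2$. The Euclidean norm is $|\cdot|$. For $v=(v_1,v_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ put $\|v\|=\max\{|v_1|,|v_2|\}$, and let $\|\cdot\|_\infty$ be the corresponding essential supremum. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. By $\mathcal C^{1,1}$ we denote functions with locally Lipschitz gradient.

Consider the interconnection
$$\dot x_i=f_i(x_1,x_2)+u_i,\qquad x_i,u_i\in\mathbb R^{n_i},\quad i=1,2,\tag{1}$$
with $f=(f_1,f_2)\in\mathcal C^2$ and measurable, essentially bounded inputs. It is *almost ISS* [6] if the origin is locally asymptotically stable for $u=0$ and there is $\gamma\in\mathcal K_\infty$ such that, for each $u$, almost all initial states give $\limsup_{t\to\infty}|x(t)|\le\gamma(\|u\|_\infty)$.

A *coupling* is a bounded $\mathcal C^1$ map $k(x)=(k_1(x_2),k_2(x_1))$. It satisfies $\operatorname{div}k=0$ and defines the system
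$$\dot x=f(x)+k(x)+u(t).\tag{2}$$

**Definition 2.1.** An *$r$-density* on an open set $\mathbf D$ is a differentiable function $\rho:\mathbf D\to(0,\infty)$ such that
$$\nabla\rho(x)\cdot(f(x)+u)+\rho(x)\operatorname{div}f(x)\ge q(x)\qquad\forall x\in\mathbf D,\ \|u\|\le r,\tag{3}$$
for some continuous $q\ge0$ that is positive almost everywhere.

**Definition 2.2.** The *defect* of a Lipschitz curve $x:[0,T]\to\mathbb R^n$ is $\dot x-f(x)$. For $T>0$, the curve is an *$r$-path* if $\|\dot x-f(x)\|_\infty<r$, and an *$r$-loop* if in addition $x(T)=x(0)$. A loop is *contracting* if
$$J(x):=\int_0^T\operatorname{div}f(x(t))\,dt<0 .$$
The union of the images of all contracting $r$-loops is denoted by $\mathbf C(r)$.

We need two elementary facts.

**(P1)** Let $T\ge1$, $|p-x(0)|\le\delta$ and $|p'-x(T)|\le\delta$. The curve
$$x(t)+(1-2t)_+\,(p-x(0))+(1-2(T-t))_+\,(p'-x(T))$$
joins $p$ to $p'$. Its defect differs from that of $x$ by at most $(2+L)\delta$, and $J$ changes by at most $L\delta$. Here $L$ is a Lipschitz constant of $f$ and $\operatorname{div}f$ on a ball containing both curves.

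**(P2)** Contracting $r$-loops remain so under $\mathcal C^1$-small periodic perturbations. In particular, translations show that $\mathbf C(r)$ is open. Every $p\in\mathbf C(r)$ is the initial point of a contracting $r$-loop that is a trigonometric polynomial. Indeed, the Fejér means of a loop converge uniformly, and their defects equal the Fejér means of the defect up to a uniformly small error. A small translation restores the initial point.

## 3. Main Results

**Assumption 3.1.** $\operatorname{div}f\ne0$ almost everywhere.

This holds for every real analytic $f$ with an asymptotically stable equilibrium, since such a field cannot preserve volume.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $r>0$.*

*(a) If $\mathbf K$ is compact and disjoint from $\mathbf C(r)$, and $0\le s<r$, then some neighborhood of $\mathbf K$ carries an $s$-density of class $\mathcal C^{1,1}$.*

*(b) Let $\|k\|_\infty+\|u\|_\infty<r$. For almost every initial state, the solution of (2) is either unbounded or has its $\omega$-limit set in $\mathbf C(r)$.*

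**Proof of (a).** *Step 1: a lower bound for $J$.* Let $L$ be a Lipschitz constant of $f$ and $\operatorname{div}f$ on a ball containing the $2$-neighborhood of $\mathbf K$. Choose $\eta>0$ and $\delta\in(0,1)$ with $s+3\eta+(2+L)\delta<r$. Cover $\mathbf K$ by $m$ open balls of radius $\delta$ centered in $\mathbf K$, and let $\mathbf N$ be the union of their closures. Call a curve *admissible* if it lies in $\mathbf N$ and its defect has norm at most $s+3\eta$.

Suppose an admissible curve of duration at least $1$ starts and ends in the same closed ball. By (P1) it can be closed to an $r$-loop through the center. The center is not in $\mathbf C(r)$, so the original curve has $J\ge-L\delta$.

Now take any admissible curve and choose a closed ball containing its initial point. Follow the curve until its last visit to that ball, continue for one more unit of time or until the curve ends, and repeat. No ball is used twice. Hence
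$$J\ge-M,\qquad M:=m\Big(L\delta+2\max_{\mathbf N}|\operatorname{div}f|\Big).$$

*Step 2: a storage function.* For $y\in\mathbf N$ let $w_0(y)$ be the supremum of $-J$ over admissible curves ending at $y$, including the curve of duration zero. Put $w_0=0$ outside $\mathbf N$. Let $w$ be the upper semicontinuous envelope of $w_0$, so that $0\le w\le M$.

Let $y$ be interior to $\mathbf N$, and let $\phi_t$ be the flow of $f+u$ for a constant $u$ with $\|u\|\le s+3\eta$. For small $t>0$,
$$w(\phi_ty)\ge w(y)-\int_0^t\operatorname{div}f(\phi_\tau y)\,d\tau .\tag{4}$$
For $w_0$ this follows by concatenation. It passes to $w$ along a sequence $y_j\to y$ with $w_0(y_j)\to w(y)$.

Define
$$H(y,\nu)=\operatorname{div}f(y)+\min_{\|u\|\le s}\nu\cdot(f(y)+u).$$
This function is concave in $\nu$, and on $\mathbf N$ it satisfies
$$|H(y,\nu)-H(z,\nu)|\le L|y-z|(1+|\nu|).\tag{5}$$
Suppose that $\psi$ is smooth and $w-\psi$ has a maximum at $y$, and let $\nu=\nabla\psi(y)$. Then (4) holds with $\psi$ in place of $w$. Letting $t\downarrow0$ gives $\nu\cdot(f(y)+u)+\operatorname{div}f(y)\ge0$ for all $\|u\|\le s+3\eta$. Therefore
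$$H(y,\nu)\ge3\eta|\nu|.\tag{6}$$

*Step 3: regularization.* For $\lambda>0$ put
$$v(z)=\max_y\Big\{w(y)-\frac{|y-z|^2}{4\lambda}\Big\},\qquad W(x)=\min_z\Big\{v(z)+\frac{|x-z|^2}{2\lambda}\Big\}.$$
The optimizers satisfy $|y-z|\le2\sqrt{\lambda M}$ and $|x-z|\le2\sqrt{\lambda M}$.

The function $g(z)=v(z)+|z|^2/(4\lambda)$ is a maximum of affine functions. Its subdifferential at $z$ is the convex hull of the vectors $y/(2\lambda)$, where $y$ runs over the maximizers. Moreover,
$$W(x)=\frac{|x|^2}{2\lambda}-G^*(x/\lambda),$$
where $G^*$ is the conjugate of the strongly convex function $G(z)=g(z)+|z|^2/(4\lambda)$. Hence $W\in\mathcal C^{1,1}$, and $\nu:=\nabla W(x)=(x-z)/\lambda$ for the unique minimizer $z$. The optimality condition at $z$ says that $\nu$ is a convex combination of the vectors $\nu_y=(y-z)/(2\lambda)$.

Choose an open set $\mathbf D\supset\mathbf K$ with closure in the interior of $\mathbf N$. Take $\lambda$ so small that $2L(\lambda+\sqrt{\lambda M})\le\eta$ and that all these points $z,y$ are interior to $\mathbf N$ when $x\in\mathbf D$.

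By (6), $H(y,\nu_y)\ge3\eta|\nu_y|$. Since $|y-z|=2\lambda|\nu_y|$ and $|y-z|\le2\sqrt{\lambda M}$, inequality (5) gives $H(z,\nu_y)\ge2\eta|\nu_y|$. Concavity yields $H(z,\nu)\ge2\eta|\nu|$. Using (5) again, with $|x-z|=\lambda|\nu|$, we obtain
$$H(x,\nabla W(x))\ge\eta|\nabla W(x)|\qquad\forall x\in\mathbf D.$$

Thus $\rho=e^W$ satisfies (3) for $\|u\|\le s$, with $q(x)=\rho(x)H(x,\nabla W(x))\ge0$. If $q(x)=0$, then $\nabla W(x)=0$, and so $\operatorname{div}f(x)=H(x,0)=0$. By Assumption 3.1, $q>0$ almost everywhere.

**Proof of (b).** Put $s=\|k\|_\infty+\|u\|_\infty$ and let $\phi_t$ be the solution map of (2) from time $0$. Let $\mathbf Q$ be a compact subset of the domain of a $\mathcal C^1$ $s$-density $\rho$. We claim that the set $\mathbf Z$ of initial states whose solutions stay in $\mathbf Q$ for all $t\ge t_0$ is null.

Since $\operatorname{div}k=0$, Liouville's formula and (3) give
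$$\int_{\mathbf Q}\rho\ \ge\int_{\phi_t\mathbf Z}\rho\ \ge\int_{\phi_{t_0}\mathbf Z}\rho+\int_{t_0}^t\int_{\phi_\tau\mathbf Z}q\,dx\,d\tau .$$
If $\mathbf Z$ had positive measure, the measure of $\phi_t\mathbf Z$ would therefore stay above some $c>0$. Choose $c'>0$ such that $\{x\in\mathbf Q:q(x)<c'\}$ has measure less than $c/2$. The inner integral is then at least $cc'/2$, which is impossible for large $t$. This proves the claim.

By (P1), any two points of the $\omega$-limit set of a bounded solution are joined by $r$-paths in both directions. If one of them is in $\mathbf C(r)$, so is the other: insert sufficiently many turns of a contracting loop between the two paths.

Thus an $\omega$-limit set that is not contained in $\mathbf C(r)$ lies in one of the compact sets $\{|x|\le j\}\setminus\mathbf C(r)$, $j\in\mathbb N$. By (a), each of these has a compact neighborhood $\mathbf Q_j$ to which the claim applies. The solution eventually stays in $\mathbf Q_j$. Taking the union over $j,t_0\in\mathbb N$ finishes the proof. $\blacksquare$

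The next theorem shows that no point can be removed from $\mathbf C(r)$ in part (b). It is proved in Section 4 and does not need Assumption 3.1. A nonconstant periodic orbit is called *attracting* if its nontrivial Floquet multipliers lie in the open unit disc.

**Theorem 3.2.** *Let $p\in\mathbf C(r)$.*

*(a) For every $\varepsilon>0$ there are a coupling $k$ and a periodic input $u$, with $\|k\|_\infty<\varepsilon$ and $\|k\|_\infty+\|u\|_\infty<r$, such that (2) has a locally exponentially stable periodic solution through $p$.*

*(b) If $n_1,n_2\ge2$, there is a coupling with $\|k\|_\infty<r$ such that $\dot x=f(x)+k(x)$ has an attracting periodic orbit through $p$.*

Theorems 3.1(b) and 3.2(a) give the optimal gain.

**Corollary 3.1.** *Let Assumption 3.1 hold, and let all solutions of (2) be bounded whenever $\|k\|_\infty+\|u\|_\infty<r$. The least bound on $\limsup_{t\to\infty}|x(t)|$ that holds, for each such pair $(k,u)$, for almost every initial state is*
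$$\Gamma(r)=\sup\{|p|:p\in\mathbf C(r)\}.$$
*It is unchanged if the couplings are restricted to $\|k\|_\infty<\varepsilon$, for any $\varepsilon>0$.*

We now turn to the setting of [1].

**Assumption 3.2.** We have $f(0)=0$. For $i=1,2$ and $j\ne i$ there are a locally Lipschitz, positive definite, proper function $V_i$ and functions $\gamma_{ij},\gamma_i,\alpha_i\in\mathcal K_\infty$ such that, almost everywhere,
$$V_i(x_i)\ge\max\{\gamma_{ij}(V_j(x_j)),\gamma_i(|u_i|)\}\ \Rightarrow\ \nabla V_i(x_i)\cdot(f_i(x)+u_i)\le-\alpha_i(|x_i|).$$
The inequality $\gamma_{12}\circ\gamma_{21}(s)<s$ holds on intervals $\mathbf M_j=(\underline M_j,\overline M_j)$, $j=1,\dots,\ell$, where
$$0=\underline M_1<\overline M_1\le\underline M_2<\dots\le\underline M_\ell<\overline M_\ell=\infty .$$

Put $\sigma=(\gamma_{12}^{-1}+\gamma_{21})/2$, as in [1], and
$$V(x)=\max\{V_1(x_1),\sigma^{-1}(V_2(x_2))\},\qquad\mu(r)=\max\{\gamma_1(r),\sigma^{-1}(\gamma_2(r))\}.$$
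The *gaps* are the compact shells $\mathbf G_j=\{\overline M_j\le V\le\underline M_{j+1}\}$, $1\le j<\ell$. A gap *can be filled* if one of its neighborhoods carries an $r$-density for some $r>0$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2 the following are equivalent.*

*(i) Every gap can be filled.*

*(ii) For some $r>0$ the set $\mathbf C(r)$ meets no gap.*

*(iii) There is $\gamma\in\mathcal K_\infty$ such that, for every coupling $k$ and every input $u$, the solution of (2) from almost every initial state satisfies*
$$\limsup_{t\to\infty}|x(t)|\le\gamma(\|k\|_\infty+\|u\|_\infty).$$

*If $n_1,n_2\ge2$, they are also equivalent to:*

*(iv) For some $r>0$, no field $f+k$ with $\|k\|_\infty<r$ has an attracting periodic orbit that meets a gap.*

*Moreover, suppose that $\mu(r)<\overline M_1$ and that each gap lies in the domain of an $r$-density. Then $\limsup_{t\to\infty}V(x(t))\le\mu(r)$ for almost every initial state whenever $\|k\|_\infty+\|u\|_\infty<r$.*

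**Proof.** We first localize the loops by the argument of [2]. Suppose that at some time an $r$-path has $V=s$, where $s\in\bigcup_j\mathbf M_j$ and $s>\mu(r)$. Then $\gamma_{21}(s)<\sigma(s)<\gamma_{12}^{-1}(s)$.

- If $V_1=s$, then $\gamma_{12}(V_2)\le\gamma_{12}(\sigma(s))<V_1$ and $\gamma_1(r)<V_1$.
- If $V_2=\sigma(s)$, then $\gamma_{21}(V_1)\le\gamma_{21}(s)<V_2$ and $\gamma_2(r)<V_2$.

These inequalities are strict, so the decay inequality of Assumption 3.2 holds nearby for all Clarke gradients. Each function attaining the maximum in $V$ is therefore strictly decreasing near this time, and so is $V$.

Consequently such a level $s$ cannot be reached from below. All solutions of (2) are bounded, and $r$-loops avoid these levels. It follows that $\mathbf C(r)\subset\{V\le\max\{\underline M_\ell,\mu(r)\}\}$, so $\Gamma(r)<\infty$. If $\mu(r)<\overline M_1$, every $r$-loop lies either in $\{V\le\mu(r)\}$ or in a single gap.

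(i)⇒(ii). Take $r$ with $\mu(r)<\overline M_1$ such that each gap has an $r$-density. If $\mathbf C(r)$ met a gap, (P2) would give a smooth contracting $r$-loop $\xi$ inside that gap. By (3), at every time,
$$\frac{d}{dt}\log\rho(\xi(t))+\operatorname{div}f(\xi(t))\ge0 .$$
The mean value theorem gives $J(\xi)\ge0$, a contradiction. Hence $\mathbf C(r)\subset\{V\le\mu(r)\}$. Together with Theorem 3.1(b), this also proves the last assertion.

(ii)⇒(i). Apply Theorem 3.1(a).

(ii)⇒(iii). For all small $r$ we have $\mathbf C(r)\subset\{V\le\mu(r)\}$. Thus $\Gamma$ is finite, nondecreasing and tends to $0$ as $r\downarrow0$. Choose $\gamma\in\mathcal K_\infty$ with $\gamma\ge\Gamma$, and apply Corollary 3.1 along a sequence $r\downarrow\|k\|_\infty+\|u\|_\infty$.

(iii)⇒(ii). Corollary 3.1 gives $\Gamma\le\gamma$, and the gaps are bounded away from the origin.

(ii)⇔(iv). By Liouville's formula, an attracting periodic orbit of $f+k$ with $\|k\|_\infty<r$ is a contracting $r$-loop. The converse is Theorem 3.2(b). $\blacksquare$

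**Remark 3.1.** The shells $\mathbf A_{j+1}\setminus\mathbf B_j$ used in [1] can be larger than our gaps. They are still bounded and bounded away from the origin, so (ii) and Theorem 3.1(a) provide densities on them too. On such sets the gain premise in [1, Assumption 3.3] amounts to requiring (3) for some $r>0$. The bound $\mu(r)$ in Theorem 3.3 does not depend on how far the densities extend into the small-gain regions.

**Example 3.1.** For $3/2<a<7/4$ consider the scalar subsystems
$$\dot x_i=(a-x_1^2-x_2^2)x_i+2-a+u_i,\qquad i=1,2,$$
with the equilibrium $(1,1)$ in the role of the origin. With $z_i=x_i-1$,
$$f_1=-z_1(x_1^2+x_1+2-a)-x_1z_2(2+z_2),$$
and the quadratic factor is positive. The function
$$s\mapsto\max\{|z_1|: z_1f_1\ge0\text{ for some }|z_2|\le s\}$$
is nondecreasing and bounded, and its slope at zero is $2/(4-a)<1$. It therefore has a strict majorant on $(0,\infty)$, of class $\mathcal K_\infty$, that lies below the identity near zero and near infinity. Taking this majorant as $\gamma_{12}=\gamma_{21}$, with $V_i=|z_i|$, gives Assumption 3.2.

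The other equilibria are $t_\pm(1,1)$ with $t_\pm=(-1\pm\sqrt{2a-3})/2$. They are a source and a saddle, respectively. The field is $-\nabla E$ for a proper function $E$, and solutions are ultimately bounded under bounded inputs. By [7], an ultimately bounded system with a proper strict Lyapunov function, one asymptotically stable equilibrium and finitely many other equilibria, all exponentially unstable, is almost ISS. This applies to every $a$ in the range.

We have $\operatorname{div}f=2a-4|x|^2$, which is positive at the saddle exactly when $a<6-2\sqrt5\approx1.528$. As $r\to0$, the $r$-loops concentrate at the equilibria. Indeed, $E$ can increase along them only near its critical values, whereas it drops by a fixed amount on any passage away from the equilibria. Hence (ii) holds for $a<6-2\sqrt5$. For the remaining $a$ and every $r>0$, there are constant contracting $r$-loops arbitrarily close to the saddle.

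Thus the system is always almost ISS, but its gaps can be filled, and (iii) holds, exactly when $a<6-2\sqrt5$.

## 4. Construction of the trapping couplings

This section proves Theorem 3.2. Scalar coordinates are written $x^1,\dots,x^n$, and $a\sim b$ means that $x^a$ and $x^b$ belong to the same subsystem. A matrix is *off-diagonal* if its two diagonal blocks vanish. For distinct $a,b,c$ the matrix units satisfy
$$I+\theta E_{ab}=e^{\theta E_{ac}}e^{E_{cb}}e^{-\theta E_{ac}}e^{-E_{cb}}.\tag{7}$$

**Lemma 4.1.** *Let $A,N_1,\dots,N_l$ be continuous matrix functions on $[0,T]$, let $\Phi$ be the transition matrix of $A$, and let $t_*\in(0,T)$. Take $\beta\in\mathcal C_c^\infty(0,1)$ with integral $1$, and put*
$$K_\tau(t)=\frac1\tau\sum_{j=1}^l\beta\Big(\frac{t-t_*}{\tau}-j+1\Big)N_j(t).$$
*As $\tau\downarrow0$, the transition matrix of $A+K_\tau$ over $[0,T]$ tends to*
$$\Phi(T,t_*)\,e^{N_l(t_*)}\cdots e^{N_1(t_*)}\,\Phi(t_*,0).$$

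**Proof.** In the time variable $\theta=(t-t_*)/\tau\in[0,l]$, the coefficient matrix converges uniformly to $\sum_j\beta(\theta-j+1)N_j(t_*)$. $\blacksquare$

**Proof of Theorem 3.2(a).** By (P2) there is a contracting $r$-loop $\xi$ of period $T$, with $\xi(0)=p$, whose coordinates are nonconstant trigonometric polynomials. Let $A=Df(\xi)$, with transition matrix $\Phi$.

*Step 1: a stabilizing matrix function.* Put $d=e^{J(\xi)/n}<1$ and fix $t_*\in(0,T)$. The matrix $d\,\Phi(T,t_*)^{-1}\Phi(t_*,0)^{-1}$ has determinant $1$, so it is a product of matrices $I+\theta E_{ab}$ with $a\ne b$. By (7) it is a product of exponentials of off-diagonal matrices. Lemma 4.1 gives a smooth off-diagonal $K(t)$, supported in $(0,T)$, for which the monodromy of $A+K$ is so close to $dI$ that its spectral radius is less than $1$. Extend $K$ periodically.

*Step 2: a time-invariant coupling.* Define
$$k^a(x)=\frac R\omega\sum_{b\not\sim a}\sin(a\omega x^b).$$
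We reproduce $K$ on average by varying the speed at which the solution crosses the oscillations of $k$. Let
$$h_b(t,\theta)=\theta+\frac2R\sum_{a=1}^n\frac{K_{ab}(t)}a\sin a\theta .$$
For large $R$, the map $h_b(t,\cdot)$ has a smooth inverse $g_b(t,\cdot)$. The function $g_b(t,\psi)-\psi$ is periodic in both variables, and it is $O(1/R)$ together with its first derivatives. Set
$$x_\omega^b(t)=\omega^{-1}g_b\big(t,\omega\xi^b(t)\big).$$
This curve is $T$-periodic and starts at $p$. Uniformly in $\omega\ge1$,
$$x_\omega-\xi=O\big(1/(R\omega)\big),\qquad\dot x_\omega-\dot\xi=O(1/R).$$

Fix $R$ so large that the defects of all $x_\omega$ have norm at most some $s<r$. Then $x_\omega$ solves (2) with the periodic input $u=\dot x_\omega-f(x_\omega)-k(x_\omega)$. For large $\omega$ we have $\|k\|_\infty<\varepsilon$ and
$$\|k\|_\infty+\|u\|_\infty\le s+2\|k\|_\infty<r .$$

*Step 3: stability.* For $a\not\sim b$, the $(a,b)$ entry of $Dk(x_\omega(t))$ is $R\cos(a\,g_b(t,\psi))$, evaluated at $\psi=\omega\xi^b(t)$. Its mean over $\psi$ is
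$$\frac R{2\pi}\int_0^{2\pi}\cos(a\theta)\,\partial_\theta h_b(t,\theta)\,d\theta=K_{ab}(t).$$
Its Fourier series in $\psi$ converges uniformly. Each nonconstant mode contributes a term $c(t)e^{im\omega\xi^b(t)}$. The integral of such a term over any subinterval tends to zero as $\omega\to\infty$, by the Riemann–Lebesgue lemma, because $\dot\xi^b$ has finitely many zeros.

Thus the matrices $D(f+k)(x_\omega(t))$ are uniformly bounded and converge weakly to $A+K$. Their fundamental matrices are equicontinuous, and every uniform limit solves the integral equation for $A+K$. The monodromies therefore converge. For large $\omega$ their spectral radius is less than $1$, so $x_\omega$ is locally exponentially stable. $\blacksquare$

**Proof of Theorem 3.2(b).** *Step 1: general position.* Start with a smooth contracting $r$-loop $\xi=(\xi_1,\xi_2)$ with $\xi(0)=p$. A generic smooth closed curve in dimension at least two is an immersion whose only self-intersections are finitely many transverse double points. In dimension at least three there are none [18]. Perturb both $\xi_i$ to have this property.

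Let $S_i$ be the finite set of times mapped to double points of $\xi_i$. A small time shift of $\xi_1$ makes $S_1$ and $S_2$ disjoint. Call the remaining times *regular*. After a small shift and translation of $\xi$, the time $0$ is regular and $\xi(0)=p$.

Fix a regular $t_*\in(0,T)$. A small local perturbation that changes $\ddot\xi_1(t_*)$ but preserves $\xi(t_*)$ and $\dot\xi(t_*)$ ensures
$$\ddot\xi_1-\partial_{x_1}f_1(\xi)\,\dot\xi_1\notin\mathbb R\dot\xi_1\qquad\text{at }t=t_* .\tag{8}$$

*Step 2: matching the defects.* Write $e=(e_1,e_2)=\dot\xi-f(\xi)$. To realize $e_1$ as a function of $x_2$, we need $e_1(s)=e_1(s')$ at every double point $\xi_2(s)=\xi_2(s')$.

Choose $c\in\mathbb R^{n_1}$ with $|c|<r$ such that $c-e_1(s)\notin\mathbb R\dot\xi_1(s)$, and likewise at $s'$. For small $\kappa>0$ choose $\psi\in\mathcal C_c^\infty(-1,1)$ with $\psi(0)=0$, $\psi'(0)=1$ and $-\kappa\le\psi'\le1$. Add to $\xi_1$ the term
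$$\tau\,\psi\Big(\frac{t-s}\tau\Big)\,(c-e_1(s)).$$
For $|t-s|\le\tau$, the first component of the new defect is $e_1(s)+\psi'\cdot(c-e_1(s))+O(\tau)$, and at $s$ it equals $c$. The second component changes by $O(\tau)$. By convexity of the ball, the new curve is a contracting $r$-loop for small $\kappa$ and $\tau$.

No new self-intersection or zero of $\dot\xi_1$ appears. To see this, take a linear functional that annihilates $c-e_1(s)$ but not $\dot\xi_1(s)$. Its values along $\xi_1$ are unchanged and have nonzero derivative on a fixed interval around $s$. Outside this interval, $\xi_1$ stays away from $\xi_1(s)$, because $s\notin S_1$.

Do the same at $s'$. Then treat all other double points of both components, using disjoint windows that avoid $0$ and $t_*$.

*Step 3: closing the orbit.* Now $e_1$ is a well-defined function on the image of $\xi_2$, and locally it has $\mathcal C^2$ extensions of norm less than $r$. At a double point, straighten the two branches to coordinate axes, add the two branch functions, and subtract their common value. A partition of unity gives a compactly supported $k_1$ with $k_1\circ\xi_2=e_1$ and $|k_1|<r$. Construct $k_2$ in the same way. Then $\xi$ is a periodic orbit of $f+k$, and $\|k\|_\infty<r$.

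*Step 4: available changes of the linearization.* Let
$$P(t)=\operatorname{span}\{(\dot\xi_1(t),0),\,(0,\dot\xi_2(t))\},$$
and let $\mathcal N(t)$ be the space of off-diagonal matrices that vanish on $P(t)$.

Suppose $K(t)\in\mathcal N(t)$ is smooth and supported in finitely many short intervals of regular times. Then $K(t)=D\tilde k(\xi(t))$ for a coupling $\tilde k$ that vanishes along $\xi$ and has arbitrarily small norm. Indeed, use tubular coordinates $x_2=\xi_2(t)+\nu$, $\nu\perp\dot\xi_2(t)$, over these intervals, and set
$$\tilde k_1(x_2)=\chi(|\nu|/\delta)\,K_{12}(t)\nu .$$
Here $K_{12}$ is the upper right block of $K$, $\chi$ is a cutoff equal to $1$ near $0$, and $\delta$ is so small that the support misses the rest of the curve. Define $\tilde k_2$ symmetrically.

Every $N\in\mathcal N(t)$ extends to a smooth function $t'\mapsto NQ(t')\in\mathcal N(t')$, where $Q(t')$ is the orthogonal projection onto $P(t')^\perp$, a block-diagonal matrix. By Lemma 4.1 we can therefore insert into the monodromy, at any regular time $t\in(0,T)$ and with arbitrarily small error, any product of exponentials of elements of $\mathcal N(t)$.

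These products form the group $\mathcal G(t)$ of all matrices of determinant $1$ that fix $P(t)$ pointwise. To check this, choose a basis of each $\mathbb R^{n_i}$ beginning with $\dot\xi_i(t)$, and call the other indices *free*. The group $\mathcal G(t)$ is generated by the matrices $I+\theta E_{ab}$ with $b$ free and $a\ne b$. If $a\not\sim b$, then $E_{ab}\in\mathcal N(t)$. If $a\sim b$, use (7) with a free index $c$ of the other block, which exists because $n_1,n_2\ge2$.

*Step 5: stability.* Let $A=D(f+k)(\xi)$, with transition matrix $\Phi$. Put $X=\mathbb R^n/\mathbb R\dot\xi(0)$, so that $\dim X\ge3$. Since $\Phi(t,0)\dot\xi(0)=\dot\xi(t)$, the monodromy induces a map $B$ on $X$ with $\det B=e^{J(\xi)}<1$.

Let $v(t)\in X\setminus\{0\}$ be the class of $\Phi(t,0)^{-1}(\dot\xi_1(t),0)$. The group $\Phi(t,0)^{-1}\mathcal G(t)\Phi(t,0)$ induces on $X$ the full stabilizer $\operatorname{St}(v(t))$ of $v(t)$ in $SL(X)$.

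The derivative $\dot v$ is the class of
$$\Phi(t,0)^{-1}\big[(\ddot\xi_1,0)-A(\dot\xi_1,0)\big].$$
By (8), the vector in brackets is not in $P(t)$ at $t=t_*$. Hence $v(t_*)$ and $\dot v(t_*)$ are independent. There are therefore regular times $t_1<t_2$ near $t_*$ for which $v_1=v(t_1)$ and $v_2=v(t_2)$ are independent. By Step 4, the monodromy on $X$ can be brought arbitrarily close to $BU_2U_1$, for any $U_i\in\operatorname{St}(v_i)$.

Every $U\in SL(X)$ with $Uv_1\notin\mathbb Rv_2$ is such a product $U_2U_1$. Indeed, $\operatorname{St}(v_2)$ acts transitively on $X\setminus\mathbb Rv_2$ because $\dim X\ge3$. Choose $U_2$ with $U_2v_1=Uv_1$, and put $U_1=U_2^{-1}U$.

These $U$ are dense in $SL(X)$. Take $U$ close to $dB^{-1}$, where $d=(\det B)^{1/(n-1)}<1$. Then $\xi$ is an attracting periodic orbit of $f+k+\tilde k$, and $\|k+\tilde k\|_\infty<r$ for small $\delta$. $\blacksquare$

**Remark 4.1.** Theorem 3.2(b) fails for $n_1=n_2=1$. For $f(x)=(-\epsilon x_1+x_2,\,-x_1-\epsilon x_2)$ with small $\epsilon>0$, all circles about the origin of radius less than $r/\epsilon$ are contracting $r$-loops. However, no field $f+k$ has a nonconstant periodic orbit, by Bendixson's criterion. If $\|k\|_\infty<r$, its equilibria satisfy $|x|<\sqrt2\,r$.

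## 5. Concluding remarks and open problems

Under Assumptions 3.1 and 3.2, volume-contracting loops are the only obstruction to filling the gaps of (1). They also determine the best almost ISS gain that survives changes of the coupling. The density condition of [1] thus characterizes a robust form of almost ISS, which Example 3.1 shows to be strictly stronger than almost ISS itself.

We do not know whether statement (iv) of Theorem 3.3, with stable equilibria counted as well, remains equivalent to the others when a subsystem is scalar. Remark 4.1 rules out only the version with the exact radius $r$, for two scalar subsystems. Our converse also uses inputs that act on every state variable, and it does not cover an unbounded last gap. Removing either restriction is open.
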